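# TOWARDS AN ELEMENTARY DISAGREEMENT LAW: WHEN CONFORMAL CALIBRATION MEETS THE BETA INTEGRAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two conformal predictors calibrated on independent samples of size $m$ can disagree on whether a label belongs in the prediction set. The main theorem of Anonymous (2027) gives this probability as $a/\sqrt m+o(m^{-1/2})$ with an explicit constant $a$. However, its proof assumes an $L_1$ Bahadur representation and a moment bound, derives a Gaussian limit, and then upgrades that limit to convergence of means. We give a one-page proof that uses no convergence in distribution. It has three steps: (1) ***Uniform Reduction*** expresses the disagreement through two Beta variables; (2) ***Bounded Linearization*** reduces it to their mean distance; and (3) ***Exact Evaluation*** computes that distance with one integration by parts. The proof treats the conformal rank directly and needs only differentiability of the two score distributions at one point.

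## 1 INTRODUCTION

Conformal Prediction (CP) admits a label when its score is at most an order statistic of the calibration scores (Vovk et al., 2005). This threshold is random, so recalibration can change the prediction set. Anonymous (2027), henceforth *the source paper*, quantifies the effect in its Theorem 1, the *finite-calibration disagreement law*. We take this as its main theorem, because it supplies the objective on which its other two theorems and its allocation method are built.

The usual route to such a law passes through asymptotic normality, which raises two difficulties: *(i)* a sample quantile is not a sum of independent variables, and *(ii)* a limit in distribution does not determine the limit of an expectation. The source paper handles both through additional hypotheses.

Neither difficulty arises if one computes the expectation itself. For uniform scores, the disagreement probability is a ratio of factorials. General scores differ from uniform ones by a bounded change of variable, whose nonlinear part is controlled by the variance of a Beta law. Our contributions are as follows:

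- **An Elementary Proof.** We derive the law from the triangle inequality, the Beta integral and Wallis's formula, whose short proof is included.
- **Fewer Hypotheses.** The Bahadur, moment and Lipschitz assumptions are removed, and continuous differentiability is weakened to differentiability at a point.
- **A Finite-Sample Form.** The same computation gives an error bound at every calibration size.

## 2 RELATED WORK

**Sample quantiles** have a classical asymptotic theory, including linear representations (Bahadur, 1966), convergence of moments (Bickel, 1967) and the delta method (van der Vaart, 1998). The source paper's argument belongs to this tradition and is the only earlier proof of the disagreement law that we know. We keep its first observation, which is to condition on the two thresholds. Our linearization is a version of the classical delta method for moments of bounded functions (Cramér, 1946).

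**Beta laws in CP** describe coverage conditional on the calibration data (Vovk, 2012). Ramos et al. (2026) show that a different test distribution transports this law through the map $H\circ F^{-1}$, which is the reduction we use. Papamichalis et al. (2026) use the Beta law to bound the probability that two rounded thresholds differ, and also give its limit as a Gaussian expectation. Das et al. (2026) expand moments of conformal interval length under second-derivative and tail conditions. These results concern quantities other than class-wise membership disagreement.

**The mean difference of a Beta law** is known in closed form from work on Gini coefficients (McDonald, 1984). It also appears in random matching, where Caracciolo et al. (2019) use Selberg's integral. We rederive it from two old ideas: the covariance form of the mean difference (Lerman & Yitzhaki, 1984), and an explicit antiderivative of the kind studied by Diaconis & Zabell (1991), which also underlies Stein's method for the Beta law (Döbler, 2015). We claim none of these ingredients as new. Our contribution is to combine them so that quantile asymptotics become unnecessary.

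## 3 PRELIMINARIES & PROBLEM SETUP

**Score distributions.** Fix a model, a class $c$ and a level $\alpha\in(0,1)$, and put $p=1-\alpha$. We omit the index $c$ when only one class is involved. Let $F$ be the CDF of the calibration scores of class $c$. Let $H$ be the CDF of the score $S$ that a deployment input assigns to label $c$. Write
$$F^{-1}(u)=\inf\{z:F(z)\ge u\},\qquad q=F^{-1}(p).$$

**Thresholds.** Draw two samples, each of $m$ i.i.d. scores from $F$. The two samples and $S$ are mutually independent. Let $\hat q^A$ and $\hat q^B$ be the $k$-th smallest scores of the two samples, where $k=k(m)$ satisfies
$$1\le k\le m,\qquad |k-(m+1)p|\le1. \tag{1}$$
This covers both ranks used in the source paper: the conformal rank $\min\{m,\lceil(m+1)p\rceil\}$ and the empirical rank $\lceil mp\rceil$. Throughout, $n=m+1$ and $\ell=n-k$.

**Problem setup: membership disagreement.** The quantity of interest is
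$$D(m)=\Pr\big[\mathbb I\{S\le\hat q^A\}\ne\mathbb I\{S\le\hat q^B\}\big].$$

## 4 THEORETICAL ANALYSIS OF CALIBRATION DISAGREEMENT

We state the asymptotic law and then its finite-sample form. Appendix A contains the full proofs.

**The asymptotic law.** Only the slopes of $F$ and $H$ at $q$ enter the leading term.

**Theorem 1** (Finite-calibration disagreement law). *Suppose $F$ and $H$ are differentiable at $q$, with $f=F'(q)>0$ and $h=H'(q)$. Then*
$$D(m)=\frac{a}{\sqrt m}+o(m^{-1/2}),\qquad a=2\sqrt{\frac{\alpha(1-\alpha)}{\pi}}\;\frac hf. \tag{2}$$

The conditions in Appendix B.1 of the source paper include these hypotheses, so Theorem 1 contains its result at full strength. Its consequence for prediction sets $\Gamma^A,\Gamma^B$ also carries over. The size of their symmetric difference is the sum of the class-wise disagreement indicators, so $\mathbb E|\Gamma^A\triangle\Gamma^B|=\sum_cD_c(m_c)$, and (2) applies to each term.

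**A fixed calibration size.** Define the change of variable $G$, its slope $g$ and its remainder $r$ on $(0,1)$ by
$$G=H\circ F^{-1},\qquad g=h/f,\qquad r(u)=G(u)-G(p)-g(u-p), \tag{3}$$
and set
$$b_j=4^{-j}\binom{2j}{j},\qquad \Delta_m=\frac{2k\ell}{n^2}\,\frac{b_kb_\ell}{b_n}. \tag{4}$$

**Theorem 2** (Finite-sample disagreement). *In the setting of Theorem 1, suppose $|r(u)|\le K(u-p)^2$ on $(0,1)$. Then, for every $m\ge1$,*
$$|D(m)-g\Delta_m|\le\frac{2K}{m+1}, \tag{5}$$
*and the remainder in (2) is $O(1/m)$. Such a $K$ exists whenever $F'$ and $H'$ exist and are Lipschitz near $q$.*

In particular, if $H=F$ is continuous, then $r=0$ and $D(m)=\Delta_m$ exactly. For $\alpha=0.1$, $m=20$ and the conformal rank, this gives $0.0679$, while the leading term of (2) gives $0.0757$.

## 5 COMPARISON WITH EXISTING ARGUMENTS

**Baselines.** We compare with the source paper and with the natural textbook shortening of its proof. The latter cites asymptotic normality of sample quantiles, applies the delta method to $H$, and checks uniform integrability.

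Table 1: What each argument uses.

| Task | Source paper | Textbook route | This paper |
|---|---|---|---|
| Threshold fluctuation | Assumed Bahadur representation, then central limit theorem | Quantile central limit theorem | Beta variance |
| Passing through $H$ | Taylor expansion with Lipschitz $H'$ | Delta method in distribution | Triangle inequality |
| From laws to means | Assumed moment bound, then uniform integrability | Moment bound, then uniform integrability | Not needed |
| The constant | Gaussian absolute moment | Gaussian absolute moment | Integration by parts, Wallis |
| Conformal rank | Separate argument | Limit theorem with a moving level | Covered by (1) |

**Where the saving comes from.** Both baselines determine a whole limiting distribution in order to extract one moment. This remains true if the textbook route is first reduced to uniform scores: it still needs a normal limit for the Beta law and a theorem on convergence of moments. The exact identity (10) below replaces both, along with the Gaussian integral.

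**What is given up.** The Gaussian arguments also describe the limiting distribution of $\hat q^A-\hat q^B$. Our proof does not, and the theorem does not require it.

## 6 CONCLUSION AND FUTURE WORK

The disagreement law follows from an exact formula for uniform scores and the linearization of one bounded function. The factor $h/f$ is the slope of that function, and the factor $1/\sqrt\pi$ comes from central binomial coefficients.

Like the original, our theorem concerns independent calibration samples. Subsets drawn from one finite pool can overlap, and a comparable exact formula for that case would be useful for estimating $a$.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been formally verified.

## A PROOFS AND ADDITIONAL THEORETICAL RESULTS

Section A.1 proves Theorem 1. Section A.2 verifies the two calculus facts used in that proof, and Section A.3 deduces Theorem 2.

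### A.1 The Disagreement Law

**Uniform reduction.** The two indicators differ exactly when $\min(\hat q^A,\hat q^B)<S\le\max(\hat q^A,\hat q^B)$. Given the thresholds, this has probability $|H(\hat q^A)-H(\hat q^B)|$.

Generate the calibration scores by applying the nondecreasing map $F^{-1}$ to independent uniform variables. The thresholds are then $F^{-1}(U)$ and $F^{-1}(V)$, where $U,V$ are independent $k$-th order statistics of $m$ uniforms. Hence
$$D(m)=\mathbb E|G(U)-G(V)|. \tag{6}$$
Both $U$ and $V$ have the Beta density
$$w(u)=\frac{u^{k-1}(1-u)^{\ell-1}}{B(k,\ell)},\qquad B(k,\ell)=\frac{(k-1)!\,(\ell-1)!}{(k+\ell-1)!},$$
with mean $k/n$ and variance $k\ell/(n^2(n+1))$. By (1) and $n\ge2$,
$$\mathbb E(U-p)^2\le\frac1{4n}+\frac1{n^2}\le\frac1n. \tag{7}$$

**Bounded linearization.** The inverse and chain rules give $G'(p)=g$, so $r(u)=o(|u-p|)$ as $u\to p$. Also $|r|\le1+g$, since $0\le G\le1$. Given $\varepsilon>0$, choose $\delta>0$ such that $|r(u)|\le\varepsilon|u-p|$ when $|u-p|\le\delta$. With $K=(1+g)/\delta^2$,
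$$|r(u)|\le\varepsilon|u-p|+K(u-p)^2\qquad\text{for all }u\in(0,1). \tag{8}$$
Now $G(U)-G(V)=g(U-V)+r(U)-r(V)$ and $g\ge0$. The triangle inequality, Cauchy–Schwarz and (6)–(8) give
$$\big|D(m)-g\,\mathbb E|U-V|\big|\le2\,\mathbb E|r(U)|\le\frac{2\varepsilon}{\sqrt n}+\frac{2K}{n}. \tag{9}$$
Since $\varepsilon$ is arbitrary and $K$ does not depend on $m$, we obtain $D(m)=g\,\mathbb E|U-V|+o(m^{-1/2})$.

**Exact evaluation.** Let $W$ be the CDF of $U$. We have $|U-V|=2\max(U,V)-U-V$, and the maximum has density $2wW$. Moreover, $u(1-u)w(u)$ vanishes at $0$ and $1$ and has derivative $(k-nu)w(u)$. One integration by parts therefore gives
$$\mathbb E|U-V|=\frac4n\int_0^1(nu-k)\,w\,W\,du=\frac4n\int_0^1u(1-u)\,w^2\,du=\frac{4B(2k,2\ell)}{n\,B(k,\ell)^2}. \tag{10}$$
Substitute $(2j-1)!/((j-1)!)^2=j\,4^jb_j/2$ for $j=k,\ell,n$. Wallis's formula $b_j\sim(\pi j)^{-1/2}$, together with $k/n\to1-\alpha$ and $\ell/n\to\alpha$, yields
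$$\mathbb E|U-V|=\frac{2k\ell}{n^2}\,\frac{b_kb_\ell}{b_n}\sim2\sqrt{\frac{k\ell}{\pi n^3}}\sim2\sqrt{\frac{\alpha(1-\alpha)}{\pi m}}. \tag{11}$$
Multiplying by $g=h/f$ proves Theorem 1. ∎

### A.2 Two Calculus Facts

**The inverse rule for a quantile function.** Continuity of $F$ at $q$ gives $F(q)=p$. For $\eta>0$ and all sufficiently small $t\ne0$, differentiability gives
$$F(q+t/f-\eta|t|)<p+t<F(q+t/f+\eta|t|).$$
Thus $|F^{-1}(p+t)-q-t/f|\le\eta|t|$, which says that $(F^{-1})'(p)=1/f$.

**Wallis's formula.** We recall the classical proof. The integrals $I_j=\int_0^{\pi/2}\sin^jx\,dx$ decrease in $j$ and satisfy $I_0=\pi/2$, $I_1=1$ and $jI_j=(j-1)I_{j-2}$. Hence $I_{2j}=\pi b_j/2$ and $jI_jI_{j-1}=\pi/2$. For $j\ge1$, the inequalities $I_{2j+1}I_{2j}\le I_{2j}^2\le I_{2j}I_{2j-1}$ become
$$\frac1{\pi(j+1/2)}\le b_j^2\le\frac1{\pi j}. \tag{12}$$

### A.3 Finite-Sample Disagreement

**Proof of Theorem 2.** The hypothesis is (8) with $\varepsilon=0$, and the equality in (11) says that $\mathbb E|U-V|=\Delta_m$. Thus (9) is exactly (5). By (12) and (1), each asymptotic equivalence in (11) has relative error $O(1/m)$. It follows that $D(m)=a/\sqrt m+O(1/m)$.

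Finally, suppose $F'$ and $H'$ are Lipschitz near $q$. Since $f>0$, the derivative $G'=(H'/F')\circ F^{-1}$ is Lipschitz near $p$, so $|r(u)|/(u-p)^2$ is bounded for $u\ne p$ near $p$. Away from $p$ this ratio is bounded because $|r|\le1+g$. This proves Theorem 2. ∎
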